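# Minimax tilt estimation for a 3D non-rigid pendulum under small white accelerometer and gyrometer noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how accurately the tilt of a robot on a fixed ball joint can be estimated from exact joint encoders and one IMU. The gyrometer and accelerometer carry independent isotropic white noises of densities $\sigma_g,\sigma_a>0$, and no bias. The IMU stays within distance $\ell$ of the pivot, at height at most $h$, with speed at most $v_m$. Accuracy is measured by the long-run mean-square error along the worst axis. As the noises tend to zero in a fixed ratio, the smallest worst-case error of a causal estimator is asymptotic to
$$\frac{\sigma_g}{g}\sqrt{\sigma_a^2+\sigma_g^2\big(2g(\ell+h)+v_m^2\big)} .$$
The lower bound already holds for rigid pendulums. If $h\ge-\ell/2$, the observer of Benallegue, Benallegue and Chitour attains it from every initial condition, for exactly one admissible pair of gains. The corresponding limit for estimators with finite memory is also obtained in closed form.

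## I. Introduction

A robot standing on one contact point is a pendulum whose pivot has no sensor. To balance, it must infer its tilt from an inertial measurement unit (IMU). Benallegue, Benallegue and Chitour [1] observed that the pivot constraint turns the gyrometer into a velocity sensor. They derived a two-gain observer, related to that of Hua *et al.* [2], and proved that it converges almost globally on exact data. Its response to white noise was examined by simulation.

In this construction one gyrometer both propagates the tilt and supplies the velocity that corrects it. The two errors are therefore correlated, in a way that depends on the motion. One may expect a Kalman filter that tracks this correlation, or a filter of higher order, to be much more accurate.

In this paper we show that, in the worst case over motions and to leading order in the noise, only the tuning can be improved. For isotropic white noises and the long-run mean-square error along the worst axis, we provide (i) a lower bound for all causal estimators, (ii) its exact dependence on the memory of the estimator, and (iii) the gains with which the observer of [1] attains it. These gains satisfy the stability condition of [1] unless the IMU is confined well below the pivot. When the pendulum can stand upright, the bound is at least $2\sigma_g^2\sqrt{\ell/g}$, however small the ratio $\sigma_a/\sigma_g$.

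Section II states the problem and Section III presents the estimators. Section IV states and proves the theorem. Section V gives numerical consequences, and Section VI discusses earlier work and the limits of the result.

## II. Problem statement

The pivot is the origin of the world frame. Its unknown rotation $R_c$ satisfies $\dot R_c=S(\omega_c)R_c$, where $S(a)b=a\times b$. The encoders give the position ${}^cp_s$ and orientation ${}^cR_s$ of the IMU in the frame of the robot. The world position of the IMU is $p=R_c\,{}^cp_s$, gravity is $-ge_z$, and the tilt is $x_2=R_c^Te_z\in\mathbb S^2$.

A *motion* is a $C^2$ function $t\mapsto(R_c,{}^cp_s,{}^cR_s)$ on $[0,\infty)$. It is *rigid* if ${}^cp_s$ and ${}^cR_s$ are constant. Fix $\ell>0$, $h\in(-\ell,\ell]$ and $v_m>0$, and let $\mathcal M$ be the set of motions such that, at all times,
$$|p|\le\ell,\qquad p_z\le h,\qquad|\dot p|\le v_m .\tag{1}$$
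Taking $h=\ell$ removes the height constraint. Accelerations and angular velocities are not restricted.

Write $\sigma_g=\varepsilon$ and $\sigma_a=\rho\varepsilon$, with $\rho>0$ fixed. After the known joint rotation is removed, the gyrometer and accelerometer give
$$dY_1=R_c^T(\omega_c\,dt+\varepsilon\,dW_1),\qquad dY_2=R_c^T\big((\ddot p+ge_z)\,dt+\varepsilon\rho\,dW_2\big).\tag{2}$$
Here $W_1,W_2$ are independent standard Brownian motions in $\mathbb R^3$. Since $\int R_c^TdW_i$ is again a standard Brownian motion, this is the usual isotropic noise model.

An *estimator* $\hat x_2(t)\in\mathbb S^2$ is a measurable function of $t$, the encoder signals, and $Y_1,Y_2$ on $[0,t]$. It may depend on all the constants above. It has *memory* $T\in(0,\infty]$ if it uses only the increments of $Y_1,Y_2$ on $[t-T,t]$. Thus memory $\infty$ covers every causal estimator.

With $z_2=R_c(x_2-\hat x_2)$, the risk on a motion $m$ and the minimax risk are
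$$\mathcal R(\hat x_2,m)=\sup_{|w|=1}\ \limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\,(w^Tz_2)^2dt,\qquad 
\mathcal R_T^*=\inf_{\text{memory }T}\ \sup_{m\in\mathcal M}\mathcal R(\hat x_2,m).$$
For small errors, $\mathcal R$ is the mean-square tilt angle error about the worst horizontal axis.

## III. State estimators

### A. State definition

As in [1], let $x_1=-R_c^T\dot p$. Its measurement is computed from the gyrometer:
$$dX_1=S({}^cp_s)\,dY_1-{}^c\dot p_s\,dt=R_c^T(-\dot p\,dt+\varepsilon\,p\times dW_1).\tag{3}$$
For a unit vector $u$ we write $P_u=I-uu^T$, and we set $P=P_{e_z}$.

### B. State-observer and error dynamics

The observer of [1] has gains $\alpha,\beta>0$, which we call *admissible* if $\beta g<\alpha^2$. Driven by (2) and (3) in the Stratonovich sense, it reads
$$\begin{aligned}d\hat x_1&=\hat x_1\times\circ\,dY_1+g\hat x_2\,dt-dY_2+\alpha(dX_1-\hat x_1dt),\\ d\hat x_2&=\hat x_2\times\circ\,dY_1+\beta P_{\hat x_2}(\circ\,dX_1-\hat x_1dt).\end{aligned}\tag{4}$$
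Put $z_1=R_c(x_1-\hat x_1)$ and $u=e_z-z_2\in\mathbb S^2$. Substitution gives
$$\begin{aligned}dz_1&=(-\alpha z_1+gz_2)\,dt+\varepsilon\rho\,dW_2+\varepsilon(\dot p-\alpha p+z_1)\times\circ\,dW_1,\\ dz_2&=-\beta P_uz_1\,dt-\varepsilon\,u\times\circ\,dW_1-\varepsilon\beta P_u(p\times\circ\,dW_1).\end{aligned}\tag{5}$$
The drift is autonomous, but the noise depends on the motion.

### C. Finite-memory estimator

Let $\mathcal K_T$ be the set of kernels $k\in H^2(-\infty,0)$ with $k(0)=1$ and $k'(0)=0$ that vanish on $(-\infty,-T]$. The last condition is void for $T=\infty$.

Integrate the gyrometer by $d\Gamma=\Gamma S(\circ\,dY_1)$, $\Gamma(0)=I$. For $T<\infty$, $k\in\mathcal K_T$ and $t\ge T$, set
$$\bar x(t)=\frac1g\,\Gamma(t)^T\!\int_{t-T}^t\Gamma(s)\big(k'(s-t)\,dY_2-k''(s-t)\,dX_1\big),\qquad\hat x_2=\frac{\bar x}{|\bar x|},\tag{6}$$
with Itô integrals. Take $\hat x_2=e_z$ if $t<T$ or $\bar x=0$. This estimator has memory $T$, because the factor $\Gamma(t-T)$ cancels.

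## IV. Accuracy analysis

### A. Minimax risk

Consider the functional
$$J(k)=\int_{-\infty}^0\big(g^2k^2+q\,k'^2+\ell^2k''^2\big)\,ds,\qquad q=\rho^2+v_m^2+2gh,$$
and the constants
$$c=\sqrt{q+2g\ell},\qquad A=\frac c{2\ell},\qquad B=\sqrt{A^2-g/\ell}.$$
The number $B$ may be imaginary. Write $\mathrm{ch}_A(t)=\cosh At$ and $\mathrm{sh}_A(t)=A^{-1}\sinh At$, with $\mathrm{sh}_0(t)=t$. Define
$$J_\infty=gc,\qquad J_T=2g\ell\;\frac{\mathrm{sh}_A(T)\,\mathrm{ch}_A(T)+\mathrm{sh}_B(T)\,\mathrm{ch}_B(T)}{\mathrm{sh}_A(T)^2-\mathrm{sh}_B(T)^2}.\tag{7}$$
The denominator is positive. The value $J_T$ is continuous in $q$, tends to $J_\infty$ as $T\to\infty$, and is equivalent to $12\ell^2/T^3$ as $T\to0$.

**Theorem 1.** *In the model (1)–(2), the following hold as $\varepsilon\to0$ with all other parameters fixed.*

1. *Let $T\in(0,\infty]$. Every estimator with memory $T$ has risk at least $\varepsilon^2(J_T/g^2-o(1))$ on some rigid motion of $\mathcal M$. The term $o(1)$ does not depend on the estimator.*

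2. *This bound is sharp: $\varepsilon^{-2}\mathcal R_T^*\to J_T/g^2$. For $T<\infty$ it is attained by (6) with an explicit kernel. In particular,*
$$\mathcal R_\infty^*\sim\frac{\varepsilon^2c}{g}=\frac{\sigma_g}{g}\sqrt{\sigma_a^2+\sigma_g^2\big(2g(\ell+h)+v_m^2\big)}.$$

3. *For admissible gains and every initial state in $\mathbb R^3\times\mathbb S^2$, the observer (4) satisfies*
$$\sup_{m\in\mathcal M}\mathcal R(\hat x_2,m)=\varepsilon^2\left(\frac cg+\frac{(\alpha-\beta c)^2}{2\alpha\beta g}+\frac{(1-\beta\ell)^2}{2\alpha}\right)+O(\varepsilon^3).\tag{8}$$
*It is therefore asymptotically minimax among all causal estimators exactly when*
$$\beta=1/\ell,\qquad\alpha=c/\ell.\tag{9}$$
*These gains are admissible if and only if $c^2>g\ell$, which holds whenever $h\ge-\ell/2$.*

The proof occupies the rest of this section. We first identify $J_T$.

**Lemma 1.** *For every $q>-2g\ell$, the minimum of $J$ on $\mathcal K_T$ is $J_T$. The minimizer $k_T$ satisfies*
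$$\ell^2k''''-qk''+g^2k=0\ \text{ on }(-T,0),\qquad J_T=-\ell^2k'''(0).\tag{10}$$
*For $T=\infty$, it decays exponentially with all its derivatives.*

*Proof.* If $k\in H^2(-\infty,0)$ and $k'(0)=0$, then $\int kk''=-\int k'^2$, so
$$J(k)=\int(gk+\ell k'')^2+c^2k'^2 .$$
This form is positive definite. Hence an element of $\mathcal K_T$ that solves the Euler–Lagrange equation in (10) is the minimizer. Integration by parts gives its value $-\ell^2k'''(0)$.

On $\mathcal K_\infty$, completing the square gives
$$J(k)=gc+\int(\ell k''-ck'+gk)^2.\tag{11}$$
So $k_\infty$ solves $\ell k''-ck'+gk=0$. The characteristic roots $A\pm B$ have positive real parts, and those of (10) are $\pm A\pm B$. This settles $T=\infty$.

For $T<\infty$, let
$$f=\mathrm{sh}_A\mathrm{sh}_B,\qquad\Phi=\frac\ell g(\mathrm{ch}_A\mathrm{sh}_B-\mathrm{sh}_A\mathrm{ch}_B).$$
Both solve the equation in (10) and vanish at $0$ with their first derivatives, and $\Phi'=f$. The minimizer is therefore
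$$k_T(t-T)=\frac{f(T)f(t)-f'(T)\Phi(t)}{f(T)^2-f'(T)\Phi(T)},\qquad0\le t\le T.$$
Using $\mathrm{ch}_A^2=1+A^2\mathrm{sh}_A^2$ and its analogue for $B$, one finds
$$f^2-f'\Phi=\frac\ell g(\mathrm{sh}_A^2-\mathrm{sh}_B^2),\qquad f'f''-ff'''=2(\mathrm{sh}_A\mathrm{ch}_A+\mathrm{sh}_B\mathrm{ch}_B).$$
Thus $-\ell^2k_T'''(0)$ equals (7). ∎

### B. Lower bound

The hardest motion is a small, fast vibration of a rigid pendulum. A twist about the rod, synchronized with the vibration, creates a Coriolis acceleration of nonzero mean. This acceleration hides part of a tilt from the accelerometer.

**The reference motion.** Take ${}^cp_s=\ell e_z$ and ${}^cR_s=I$. Fix $h_0=\ell\cos\phi_0\in(-\ell,h)$ and $v_0\in[0,v_m)$. Choose a smooth 1-periodic function $\chi$ with $\max|\chi'|<v_m$ and $\int_0^1\chi'^2=v_0^2$, for instance a smoothed triangular wave. For a small period $\Delta$, put
$$\phi(t)=\phi_0+\frac\Delta\ell\chi(t/\Delta),\qquad v(t)=\chi'(t/\Delta),$$
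$$r=(0,\sin\phi,\cos\phi)^T,\qquad r^\perp=(0,\cos\phi,-\sin\phi)^T,\qquad R^0=[\,e_x\ \ r^\perp\ \ r\,].$$
The motion $R_c=R^0$ has $p^0=\ell r$ and $\dot p^0=vr^\perp$. For small $\Delta$ it satisfies the height and speed constraints with a positive margin.

Now let $R_c=QR^0$ with $Q=\exp S(\Psi)$. Multiplied by the known matrix $R^0$, the noise-free signals in (2) become $Q^T\omega_c$ and $Q^T(\ddot p+ge_z)$. They are smooth functions of $(\Psi,\dot\Psi,\ddot\Psi)$ with $\Delta$-periodic coefficients. Their differentials at $\Psi=0$ in a direction $\psi$ are, respectively,
$$\dot\psi\qquad\text{and}\qquad\Lambda\psi=\frac d{dt}(\dot\psi\times p^0)+\dot\psi\times\dot p^0-g\,\psi\times e_z .$$

Let $k$ and $J^0$ be the minimizer and the minimum in Lemma 1 for $q_0=\rho^2+v_0^2+2gh_0$.

**Lemma 2.** *For each small $\Delta$ there is a smooth $\psi:\mathbb R\to\mathbb R^3$, decaying exponentially at $\pm\infty$ with its first two derivatives, such that, uniformly in $s\in[0,\Delta]$,*
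$$\psi_y(s)=\frac{J^0}g+O(\Delta),\qquad\mathcal I(s):=\int_{s-T}^s\big(|\dot\psi|^2+\rho^{-2}|\Lambda\psi|^2\big)dt=J^0+O(\Delta).$$

*Proof.* Continue $k$ as a solution of (10) up to time $1$. On $[-T,1]$ define
$$\theta=\frac{(q_0-gh_0)k'-\ell^2k'''}{g},\qquad a=gk\sin\phi_0-k'v,$$
$$b(t)=gk\cos\phi_0-\ell k''+\frac1\ell\int_{-T}^t(av+v_0^2k').$$
By (10), $\theta(0)=J^0/g$ and $\dot\theta=gk-h_0k''$. Define $\psi$ by
$$\dot\psi=a\,r+b\,r^\perp,\qquad\psi(-T)=\theta(-T)e_y,$$
where $\theta(-\infty)=0$. Beyond each finite endpoint of $[-T,1]$, extend $\psi$ smoothly so that it eventually vanishes.

The integral of a fixed smooth function against $v$ or $v^2-v_0^2$ is $O(\Delta)$, by integration by parts, because both have primitives of size $O(\Delta)$. When $T=\infty$, all pointwise remainders below also carry a factor that decays exponentially at $-\infty$, so they can be integrated.

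Since $av+v_0^2k'=gkv\sin\phi_0-k'(v^2-v_0^2)$, we get $b=gk\cos\phi_0-\ell k''+O(\Delta)$. It follows that
$$\dot\psi_y=a\sin\phi+b\cos\phi=\dot\theta-k'v\sin\phi_0+O(\Delta).$$
Hence $\psi_y=\theta+O(\Delta)$, which gives the first claim.

Next, $r^\perp\times r=e_x$ and $\psi_x=0$ on $[-T,1]$. Therefore
$$\Lambda\psi=(\ell\dot b-av-g\psi_y)\,e_x=\big(-\rho^2k'+g(\theta-\psi_y)\big)e_x .$$
The integrand of $\mathcal I$ is thus bounded uniformly in $\Delta$, and
$$\mathcal I(s)=\int_{-T}^0\Big(g^2k^2\sin^2\phi_0+v_0^2k'^2+(gk\cos\phi_0-\ell k'')^2+\rho^2k'^2\Big)dt+O(\Delta).$$
Since $\int kk''=-\int k'^2$, the integral equals $J^0$. ∎

We use the van Trees inequality [10] in the following form. Suppose that a signal $f_\vartheta$, of class $C^1$ from $[-\eta,\eta]$ to $L^2$, is observed in unit white noise. Let $\vartheta$ have density $\eta^{-1}\cos^2(\pi\vartheta/2\eta)$ on $[-\eta,\eta]$. Then every estimator $\hat\gamma$ of a $C^1$ function $\gamma(\vartheta)$ satisfies
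$$\mathbb E(\hat\gamma-\gamma)^2\ge\frac{(\mathbb E\,\gamma')^2}{\mathbb E\|\partial_\vartheta f_\vartheta\|^2+\pi^2/\eta^2}.\tag{12}$$

*Proof of item 1.* Fix $\Delta$ and let $\eta=\sqrt\varepsilon$. Draw independent $\vartheta_0,\vartheta_1,\dots$ with the density above, and set
$$\Psi(t)=\sum_{j\ge0}\vartheta_j\,\psi(t-j\Delta).$$
Then $\Psi,\dot\Psi,\ddot\Psi$ are $O(\eta)$ uniformly in $t$ and $\vartheta$, with constants that may depend on $\Delta$. For small $\varepsilon$, all the resulting motions $m_\vartheta$ belong to $\mathcal M$. They are rigid and have the same encoder signals.

Fix $t=j\Delta+s$ with $s\in[0,\Delta]$, and condition on all coefficients except $\vartheta_j$. By periodicity, the derivatives of the two signals with respect to $\vartheta_j$ are the translates by $j\Delta$ of
$$(\dot\psi,\Lambda\psi)+O(\eta)\big(|\psi|+|\dot\psi|+|\ddot\psi|\big).$$
For the data available to the estimator, the squared norm in (12) is therefore at most $\varepsilon^{-2}(\mathcal I(s)+O(\eta))$.

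Take $\gamma=-e_x^TQ(t)^Te_z$ and $\hat\gamma=-e_x^TR^0(t)\hat x_2(t)$. Then $\gamma'=\psi_y(s)+O(\eta)$ and $\hat\gamma-\gamma=e_x^TQ^Tz_2$. Applying (12) and removing the conditioning, we obtain at every time $t$
$$\mathbb E\,(e_x^TQ^Tz_2)^2\ge\varepsilon^2\,\frac{(\psi_y(s)-O(\eta))^2}{\mathcal I(s)+O(\eta)+\pi^2\varepsilon}=\varepsilon^2\Big(\frac{J^0}{g^2}+O(\Delta)+o(1)\Big).\tag{13}$$
Here the expectation covers both $\vartheta$ and the noise.

Average (13) over time. The loss is bounded, so the reverse Fatou lemma gives a $\vartheta$ for which the upper limit of the time average obeys the same bound. Finally,
$$(e_x^TQ^Tz_2)^2\le(e_x^Tz_2)^2+O(\eta)|z_2|^2,$$
so this upper limit is at most $(1+O(\eta))\,\mathcal R(\hat x_2,m_\vartheta)$. No remainder depends on the estimator. Letting $\varepsilon\to0$, then $\Delta\to0$, then $(h_0,v_0)\to(h,v_m)$ proves item 1. ∎

### C. Sharpness of the bound

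The errors of (4) and (6) have leading terms of the same form. For $k\in\mathcal K_\infty$, define
$$N_k(t)=\frac1g\int_0^t\Big[\big(gk\,e_z+k'\dot p(s)-k''p(s)\big)\times dW_1(s)+\rho k'\,dW_2(s)\Big],$$
where $k,k',k''$ are evaluated at $s-t$.

**Lemma 3.** *The supremum, over $m\in\mathcal M$ and horizontal unit vectors $w$, of $\limsup_\tau\frac1\tau\int_0^\tau\mathbb E(w^TN_k)^2dt$ equals $J(k)/g^2$.*

*Proof.* Put $\bar p=w\times p$. By the Itô isometry, $g^2\,\mathbb E(w^TN_k(t))^2$ is the integral over $s\in[0,t]$ of
$$g^2k^2+(\rho^2+|\dot{\bar p}|^2)k'^2+|\bar p|^2k''^2-2gp_z\,kk''+2g\dot p_z\,kk'-2\bar p^T\dot{\bar p}\,k'k''.$$
Each term is a bounded function of $s$ times an integrable function of $s-t$. By Fubini's theorem, its contribution to the time average is, up to $o(1)$, the mean $\langle\cdot\rangle_\tau$ of the first factor times the integral of the second.

The last two terms contribute nothing, since $\dot p_z$ and $\bar p^T\dot{\bar p}$ are derivatives of bounded functions. What remains is
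$$g^2\!\int k^2+\big\langle\rho^2+|\dot{\bar p}|^2+2gp_z\big\rangle_\tau\int k'^2+\big\langle|\bar p|^2\big\rangle_\tau\int k''^2 .$$
By (1), this is at most $J(k)$. Equality is approached by the motions $R^0$ with $w=e_x$. ∎

*Proof of item 2.* Let $T<\infty$, use $k=k_T$ in (6), and fix $t\ge T$. Let $D(s)$ be $\Gamma(s)R_c(s)^T$ multiplied on the left by its inverse at time $t-T$. Then
$$D(t-T)=I,\qquad dD=\varepsilon DS(dW_1)-\varepsilon^2D\,ds,$$
so $D=I+O(\varepsilon)$ on $[t-T,t]$ in every $L^n$, $n<\infty$.

Put $f(s)=gk\,e_z+k'\dot p(s)$, so that $f(t-T)=0$ and $f(t)=ge_z$. By (2) and (3),
$$gR_c\bar x(t)=D(t)^T\!\int_{t-T}^tD\,\big[df-\varepsilon k''p\times dW_1+\varepsilon\rho k'dW_2\big].$$
Integration by parts gives
$$\int D\,df=gD(t)e_z+\varepsilon\int D\,(f\times dW_1)+\varepsilon^2\int Df\,ds .$$
Hence $R_c\bar x=e_z+\varepsilon N_k+O(\varepsilon^2)$ in $L^4$, uniformly in $t$ and in the motion.

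For all $y\ne0$ we have $\big|\,y/|y|-e_z-Py\,\big|\le C|y-e_z|^2$. The same holds at $y=0$ with any unit vector in place of $y/|y|$. Therefore
$$\|z_2+\varepsilon PN_k\|_{L^2}\le C\varepsilon^2 .\tag{14}$$
By Lemma 3, the risk is at most $\varepsilon^2J_T/g^2+O(\varepsilon^3)$. The case $T=\infty$ follows from $\mathcal R_\infty^*\le\mathcal R_T^*$ and $J_T\to J_\infty$. ∎

### D. Optimality of the observer

The risk is a long-time quantity, so linearizing (5) is not enough. The noise occasionally drives the error far from zero, and the observer has a second equilibrium. We must bound the contribution of these excursions.

Let $\xi=(z_1,z_2)$ and write (5) in Itô form:
$$d\xi=\big(F(\xi)+\varepsilon^2F_1(t,\xi)\big)dt+\varepsilon\Sigma(t,\xi)\,dW .$$
Below, all constants are independent of $\varepsilon$, the motion and the initial state. By (1),
$$|F_1|+|\Sigma|\le C(1+|\xi|),\qquad|\Sigma(t,\xi)-\Sigma(t,0)|\le C|\xi|.$$

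We use Theorem 1 of [1] and its Lyapunov estimate. Set $G_0=\beta g/\alpha^2<1$ and $U=\frac12|\alpha z_1/g-z_2|^2+\frac12|z_2|^2$. Then
$$\nabla U\cdot F\le-\alpha(1-G_0)\,|\alpha z_1/g-z_2|^2-\alpha G_0|z_2|^2\big(1-|z_2|^2/4\big).$$
Every noise-free trajectory converges to $0$ or to $\xi^*=(2ge_z/\alpha,\,2e_z)$, and those starting in $\{U<2\}$ converge to $0$.

Since $|z_2|\le2$, the estimate implies that $\nabla U\cdot F\le0$ everywhere. It also gives a $\kappa>0$ such that $\nabla U\cdot F\le-\kappa U$ wherever $U\le1$ or $U\ge4$.

**Lemma 4.** *For admissible gains and small $\varepsilon$, $\ \limsup_{t\to\infty}\mathbb E|\xi(t)|^4\le C\varepsilon^4$.*

*Proof.* Let $\mathcal L$ be the generator. The coefficients have linear growth, so all moments are finite at finite times.

*(i) Large errors are rare.* For $y=\max(U-4,0)$, Itô's formula and Young's inequality give
$$\mathcal Ly^4\le-4\kappa y^4+C\varepsilon^2(y^4+y^2)\le-\kappa y^4+C\varepsilon^4 .$$
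Hence $\limsup_t\mathbb P(U(t)>5)\le C\varepsilon^4$.

*(ii) Leaving $\{U\le1\}$ is exponentially unlikely.* In unit time the noise-free flow maps this set into $\{U\le e^{-\kappa}\}$. Stop the process when it leaves $\{U\le2\}$. By Gronwall's lemma, its distance to the noise-free trajectory is at most $C(\varepsilon^2+\varepsilon\sup|\int\Sigma\,dW|)$, and this martingale has bounded quadratic variation. The exponential martingale inequality gives a $\kappa_1>0$ such that, from any state with $U(t)\le1$,
$$\mathbb P(U(t+1)>1)\le Ce^{-\kappa_1/\varepsilon^2}.$$

*(iii) Returning is much more likely.* Consider the control system $\dot\xi=F(\xi)+(\rho\mu(t),0)$. We claim that every state can be steered into $\{U<1/2\}$ with $\int|\mu|^2\le\kappa_1/2$.

The linearization at $\xi^*$ is controllable on the tangent space $\mathbb R^3\times e_z^\perp$. Indeed, $\mu$ acts on all of $\delta z_1$, which drives $\delta z_2$ through the surjection $-\beta P$. A controllable linearization at an equilibrium implies that arbitrarily small controls of bounded duration reach a neighbourhood of it [11, Thm. 3.8]. Every neighbourhood of $\xi^*$ meets $\{U<2\}$: take $\alpha z_1=gz_2$ with $z_2\ne2e_z$.

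So one control of energy at most $\kappa_1/2$ steers $\xi^*$ into $\{U<2\}$, and by continuity it does so for all nearby states. A trajectory converging to $\xi^*$ can wait and then use this control. All other trajectories need no control. This proves the claim.

The set $\{U<1/2\}$ is open and forward invariant without control. By compactness, finitely many controls and one integer duration $n$ serve all states of $\{U\le5\}$.

Given such a state at time $t$, let $\mathbb Q$ be the law under which $W_2$ has the corresponding drift $\mu/\varepsilon$. Under $\mathbb Q$, the Gronwall argument of (ii), applied around the controlled trajectory, gives $\mathbb Q(U(t+n)\le1)\ge1/2$ for small $\varepsilon$. By Girsanov's theorem, $\mathbb E(d\mathbb Q/d\mathbb P)^2=\exp(\varepsilon^{-2}\int|\mu|^2)$. The Cauchy–Schwarz inequality then yields
$$\mathbb P(U(t+n)\le1)\ge\delta:=\tfrac14e^{-\kappa_1/(2\varepsilon^2)}.$$

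*(iv) Conclusion.* Let $\varpi(t)=\mathbb P(U(t)>1)$. The Markov property, (ii) and (iii) give
$$\varpi(t+n)\le(1-\delta)\,\varpi(t)+\delta\,\mathbb P(U(t)>5)+Cn\,e^{-\kappa_1/\varepsilon^2}.$$
With (i), this implies $\limsup_t\varpi(t)\le C\varepsilon^4$. Finally,
$$\mathcal LU^2\le-2\kappa U^2+C\mathbf 1_{\{U>1\}}+C\varepsilon^2(U+U^2)\le-\kappa U^2+C\mathbf 1_{\{U>1\}}+C\varepsilon^4 .$$
Taking expectations proves the lemma, because $U$ is a positive definite quadratic form. ∎

*Proof of item 3.* We have $\|P_u-P\|\le2|z_2|$. By (5), the horizontal errors $Z=(Pz_1,Pz_2)$ therefore satisfy
$$dZ=MZ\,dt+\varepsilon\begin{pmatrix}P[\rho\,dW_2+(\dot p-\alpha p)\times dW_1]\\-P[(e_z+\beta p)\times dW_1]\end{pmatrix}+r_1dt+\varepsilon r_2\,dW,\qquad M=\begin{pmatrix}-\alpha&g\\-\beta&0\end{pmatrix},$$
with $|r_1|\le C(|\xi|^2+\varepsilon^2)$ and $|r_2|\le C|\xi|$.

The matrix $M$ is Hurwitz. By Lemma 4, the remainders contribute $O(\varepsilon^2)$ in $L^2$ as $t\to\infty$. The vertical error $e_z^Tz_2=|z_2|^2/2$ has the same order.

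For $s\le0$, the second row of $e^{-sM}$ is $(-k'(s)/g,\ k(s))$, where
$$k''=\alpha k'-\beta gk,\qquad k(0)=1,\qquad k'(0)=0.\tag{15}$$
Variation of constants shows that the leading term of $Pz_2$ is $-\varepsilon PN_k$. Thus (14) holds for the upper limit as $t\to\infty$. By Lemma 3, the worst-case risk is $\varepsilon^2J(k)/g^2+O(\varepsilon^3)$.

It remains to compute $J(k)$. We have $\int k'k''=0$. Multiplying (15) by $k'$ and by $k''$ and integrating gives
$$\int k'^2=\frac{\beta g}{2\alpha},\qquad\int k''^2=\frac{\beta^2g^2}{2\alpha}.$$
Also, by (15),
$$\ell k''-ck'+gk=(\ell-1/\beta)\,k''+(\alpha/\beta-c)\,k'.$$
Substitution in (11) gives (8). The two squares in (8) vanish exactly at the gains (9), for which $\beta g<\alpha^2$ reads $c^2>g\ell$. ∎

## V. Numerical illustration

The values below are evaluations of (7) and (8), to leading order in the noise. We take $g=9.81\ \mathrm{m/s^2}$ and $\ell=h=1.3$ m, the nominal IMU position in the simulations of [1].

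**Tuning.** Those simulations use $\alpha=19.8$ and $\beta=10$. The ratio of the resulting worst-case risk to the minimax risk is
$$\frac{36.66}{c}+0.2525\,c>6$$
for every $c$, hence for every noise ratio and speed bound. The gains (9) remove this factor, at the price of a slower transient. No causal estimator can lower the worst-case risk further.

**Memory.** As $\rho,v_m\to0$ in (7), with $x=T\sqrt{g/\ell}$,
$$\frac{J_T}{J_\infty}\to\frac{\sinh x\cosh x+x}{\sinh^2x-x^2}.$$
In this limit, discarding the data older than $1.1$ s costs about 14% in risk. Discarding the data older than $0.36$ s multiplies the risk by more than 7.

## VI. Discussion and conclusion

Work on velocity-aided tilt estimation has mostly addressed convergence. The observers of [1] and [2] converge almost globally, and that of Martin *et al.* [3] converges globally by leaving the sphere. Benallegue *et al.* [4] introduced two-step estimators of arbitrary order to improve noise rejection, and compared them by simulation. Part of their stability analysis has since been formally verified [5]. Contact-aided invariant Kalman filters [6] are another established solution. Item 1 of Theorem 1 applies to all these designs when they use the sensors (2).

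The closest lower bound we know is the intrinsic Cramér–Rao bound of Bonnabel and Barrau [7]. It concerns unbiased estimators with direct vector measurements and an exact gyrometer. Here the gyrometer is noisy, gravity is not measured directly, and estimators are arbitrary.

The closest work on the lever arm is that of Brändle *et al.* [8]. They showed that it creates an unstable zero, located at $\sqrt{g/\ell}$ for the accelerometer of an upright pendulum, and studied its effect on the Mahony and Madgwick filters. That unstable zeros limit time-invariant linear filtering is classical [9]. This explains the floor $2\sigma_g^2\sqrt{\ell/g}$. Indeed, for $h=\ell$ and $\rho,v_m\to0$, the gains (9) place both poles of $M$ at the mirror image of that zero. Theorem 1 gives the exact constant for the nonlinear problem, uniformly over articulated motions. Its term $v_m^2$ is invisible to a linearization at rest.

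Several ideas in the proofs are borrowed. Matching a linear estimator with a hardest one-parameter family follows Donoho [12]. The rectification in Lemma 2 is a form of the sculling effect of inertial navigation [13]. The estimator (6) uses modulating functions [14], and Lemma 4 follows the approach of Freidlin and Wentzell [15].

Two features of the problem statement have little effect at moderate speeds, because $c$ is then close to $c_0=\sqrt{c^2-v_m^2}$. For $\ell=h=1.3$ m and $v_m=1$ m/s, they differ by less than 1%.

- **Unbounded accelerations.** Fast vibrations are needed only for the term $v_m^2$. With $v_0=0$ and $\chi=0$, the motions of Section IV-B tend to rest in $C^2$. The lower bound $\varepsilon^2(c_0/g-o(1))$ therefore survives any positive bound on accelerations and angular velocities.
- **The worst-axis criterion.** When $h=\ell$, one may also take $R^0=I$ and add to $\Psi$ an independent copy rotated by a quarter turn about $e_z$. Inequality (13) then holds on both horizontal axes. Hence the minimax time average of the total error $\mathbb E|x_2-\hat x_2|^2$ lies asymptotically between $2\varepsilon^2c_0/g$ and $2\varepsilon^2c/g$. We have not determined its exact constant.

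The result is asymptotic in the noise level and concerns the worst motion. It does not exclude better accuracy on particular motions, and it does not cover biases, anisotropic noise, encoder errors or a slipping contact. Within this model, a smaller leading-order worst-case error requires more information, such as additional accelerometers [16] or the dynamical model of the pivot suggested in [1].
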